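# Filtering with Hypoelliptic Observations in a Manifold: An Asymptotic Law for the Sampling Error and Three Worked Examples

Claude

*Autonomous unpublished manuscript*

A continuous time filter has to be computed from samples of the observation process. This paper determines the accuracy which is necessarily lost in doing so, when the observation is a diffusion in a compact manifold satisfying Hörmander's condition. Neither ellipticity nor constancy of any rank is assumed. The signal is a finite state chain or a diffusion in a compact manifold. It acts along the noise fields through finitely many smooth functions, and the initial observation has a continuous positive density. The least mean square error at sampling step $\delta$ either decays faster than every power of $\delta$, or is bounded by an explicit integral built from Lie brackets. This bound is sharp for suitable priors and test functions (over short horizons, if the signal is a diffusion). For real analytic models, the integral has order $\delta^\alpha|\log\delta|^\beta$ with $\alpha$ rational, and the error divided by this quantity converges. Every positive rational $\alpha$ occurs. For finite state signals, a recursive algorithm based on a new connector map attains the optimal order. The examples concern $SO(3)$, the sphere $S^2$, and tori.

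## 1. INTRODUCTION

Orientations, directions and poses are naturally modelled as diffusions in manifolds. Their noise often has fewer degrees of freedom than the manifold itself. A rigid body, for instance, may be disturbed about two axes only. Such a process is recorded at discrete times, and the sampling step limits the accuracy of every filter, however many particles it uses.

Said and Manton [1], building on [2, 3], constructed a convergent particle filter for elliptic observations in a compact manifold. Connector maps turn successive samples into increments, and time discretisation contributes a mean square error $O(\delta)$. They observed that a better approximation of the signal does not improve this bound. This leads to the question studied here. What is the least error that any use of the samples can achieve, and how does it depend on the geometry of the observation model?

Two answers are classical in Euclidean space. For additive white noise, Picard [4] obtained a mean square error $O(\delta^2)$. For equations driven by noncommuting vector fields, Clark and Cameron [5] showed that samples of the driving Brownian motion cannot in general do better than $\delta$. See also [6] for asymptotically efficient schemes. The higher order filters of [7] use more of the observation path than its samples. Degenerate observations in continuous time are studied geometrically in [8]. The recent papers [9, 10] address Monte Carlo approximation, for degenerate noise and on manifolds respectively.

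The present paper gives a general law, of which $\delta$ and $\delta^2$ are two instances. Its assumptions are conditions (**H1-H4**) of Section 2. The manifold is compact, Hörmander's condition holds, and the initial observation has a continuous positive density. The signal has a finite or compact state space and acts along the noise fields through finitely many smooth functions. The ranks of the noise fields and of their brackets may vary from point to point.

Theorem 1 shows that, unless the error decays faster than every power of $\delta$, its order is that of an explicit integral $J(\delta)$. The upper bound holds for every prior and smooth test function. The lower bound holds over a finite family of these, for every horizon if the signal has finitely many states, and for short horizons otherwise. Theorem 2, the main result, treats real analytic models. It states that
$$
\frac{\text{least mean square error}}{\delta^{\alpha}|\log\delta|^{\beta}}\longrightarrow\int_{\mathcal M}\langle G,d\mathfrak m\rangle .
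$$
Here $\alpha$ is rational, $\beta$ is an integer, $G$ measures the sensitivity of the filter, and $\mathfrak m$ is a nonzero measure which records where information is lost. When $\alpha$ is not an integer, $\mathfrak m$ is carried by the points where some rank drops. Theorem 3 shows that every positive rational $\alpha$ occurs.

These effects appear in simple models. Consider the observation equations of [1] on $SO(3)$ and $S^2$, with rotations about two axes instead of three. On $SO(3)$ the error improves from $\delta$ to $\delta^2$. On $S^2$ it deteriorates to $\delta^{1/2}$, and the leading loss takes place entirely at the equator.

Several ideas are borrowed. Brackets of the operators in the Zakai equation come from the estimation algebra of Brockett and Clark [11]. Weighted brackets at a given scale come from Nagel, Stein and Wainger [12]. The description of tangent cones by limits of subspaces of a nilpotent Lie algebra is that of Mohsen [13]. Laws with a rational power and a logarithm appear in the spectral asymptotics of Colin de Verdière, Hillairet and Trélat [14]. The key new step is Proposition 2, which shows that conditioning on a sample is continuous under passage to any of these tangent cones.

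Section 2 states the problem. Section 3 analyses one sampling interval. Section 4 sums the contributions of all intervals and gives the algorithm. Section 5 contains the examples.

## 2. GENERAL FILTERING PROBLEM

Let $\mathcal M$ be a compact connected $C^\infty$ manifold of dimension $d$. Fix an embedding $\iota:\mathcal M\to\mathbb R^D$, with induced volume $dp$. The signal $x$ is either a Markov chain on a finite set $S$, or the solution of a Stratonovich equation with $C^\infty$ coefficients on a compact manifold $S$. Its generator is $A$ and its initial law is $\mu$. When $S$ is finite, every function on $S$ is called smooth.

Given smooth vector fields $\Sigma_0,\dots,\Sigma_m$ on $\mathcal M$, the observation satisfies
$$
dY_t=\{\Sigma_0(Y_t)+h_r(x_t,Y_t)\Sigma_r(Y_t)\}dt+\Sigma_r(Y_t)\circ dB^r_t. \tag{1}
$$
A repeated index $r$ is summed from $1$ to $m$. The Brownian motion $B$, the signal $x$ and the point $Y_0$ are independent. The following conditions hold throughout.

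(**H1**) The fields $\Sigma_1,\dots,\Sigma_m$, together with the brackets of length at least two of $\Sigma_0,\dots,\Sigma_m$, span every tangent space.

(**H2**) Each $h_r$ is a finite sum of products of a smooth function on $S$ and a smooth function on $\mathcal M$.

(**H3**) For almost every $p$ and all $s$, the vector $h(s,p)\in\mathbb R^m$ is orthogonal to the kernel of $\Sigma(p):c\mapsto c_r\Sigma_r(p)$.

(**H4**) $Y_0$ has a continuous, strictly positive density $f_0$.

Condition (**H3**) says that the drift is written with coefficients of least norm. It can always be arranged if $\Sigma(p)$ has constant rank, and it is empty if $\Sigma(p)$ is injective almost everywhere. The model is called *analytic* if $\mathcal M$, $\iota$, the vector fields, and the functions on $\mathcal M$ in (**H2**) are real analytic.

Fix $T>0$ and put $\delta=T/n$ and $\varepsilon=\sqrt\delta$, with $\delta\le1$. Let $\pi_t$ be the conditional law of $x_t$ given the path of $Y$ up to time $t$, and let $\mathcal G=\sigma(Y_0,Y_\delta,\dots,Y_T)$. For smooth $\varphi$, the *sampling error* is
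$$
e_\delta(\mu,\varphi)=\mathbb E\big|\pi_T(\varphi)-\mathbb E[\varphi(x_T)\mid\mathcal G]\big|^2 .
$$
This is the least mean square distance from $\pi_T(\varphi)$ to any function of the samples.

Let $W=B+\int h\,dt$ and
$$
L_{t,t'}=\exp\Big(\int_t^{t'}h_r\,dW^r-\tfrac12\int_t^{t'}|h|^2du\Big).
$$
Under the measure $\mathbb P_0$ defined by $d\mathbb P=L_{0,T}\,d\mathbb P_0$, the process $W$ is a Brownian motion independent of $(x,Y_0)$, and $dY=\Sigma_0dt+\Sigma_r\circ dW^r$. Put $\mathcal W_t=\sigma(Y_0,W_u;u\le t)$. Restart the signal from $s$ and the observation from $p$ at time $t$, and define
$$
U^p_{t,t'}\varphi(s)=\mathbb E_0[\varphi(x_{t'})L_{t,t'}\mid W].
$$
The superscript is omitted when $p=Y_t$. The measures $\rho_t=\mu U_{0,t}$ satisfy $\rho_{t'}=\rho_tU_{t,t'}$, and the Kallianpur-Striebel formula reads
$$
\pi_t=\rho_t/\rho_t(1). \tag{2}
$$
Indeed, the right side is the conditional law of $x_t$ given $\mathcal W_t$. Since $Y_t$ has a density, (**H3**) expresses $\int h_rdW^r$ as an integral against $\int\Sigma_r dW^r$, the martingale part of $Y$ in $\mathbb R^D$. Hence $\rho_t$ depends only on the path of $Y$.

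Three known results will be used.

(**F1**) *Stochastic flows* [15]. Under $\mathbb P_0$, the solutions $Y^p$ started from $p$ form a flow of diffeomorphisms. For smooth $\varphi$ and all finite $c,\ell$, the map $(t,t')\mapsto U^{\cdot}_{t,t'}\varphi$ is continuous into $L^c(\mathbb P_0;C^\ell(\mathcal M\times S))$. The $C^1$ norms of the flow and its inverse, and $\sup_{p,s}1/U^p_{t,t'}1(s)$, have moments of all orders, uniformly for times in $[0,T]$. The flow, its inverse, their Jacobians and the measures $\mu U^p_{0,t}$ are continuous in $(t,p)$. These statements follow by applying [15] to the equation for $(Y,U)$ if $S$ is finite, and for $(Y,x,\log L)$ otherwise.

(**F2**) *The Kusuoka-Stroock estimate* ([16]; see [17] for the calculus on manifolds). Under (**H1**), there are $n_0$, $C$ and a Malliavin-Sobolev norm, depending only on the vector fields, with the following property. For $t\le1$, $p\in\mathcal M$ and any smooth Wiener functional $Z$, the measure $\mathbb E_0[Z;Y^p_t\in\cdot\,]$ has a density whose $C^1$ norm is at most $Ct^{-n_0}\|Z\|$.

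(**F3**) *Subanalytic integration* [18, 19]. Let $\mathcal M$ be analytic and $F$ bounded and globally subanalytic on $\mathcal M\times(0,1]$. Then $\int F(p,\varepsilon)dp$ is a polynomial in globally subanalytic functions of $\varepsilon$ and their logarithms. By Puiseux expansion, it either vanishes for small $\varepsilon$, or is equivalent to $c\,\varepsilon^a|\log\varepsilon|^b$ with $c\ne0$, $a$ rational and $b$ a nonnegative integer.

## 3. BRACKETS AND CONNECTOR MAPS

This section studies a single sampling interval. In 3.1, the loss of information is assigned a size $q$. In 3.2, a connector map isolates this loss. In 3.3, its covariance is identified in the limit.

### 3.1. Relations between brackets

On functions of $(p,s)\in\mathcal M\times S$, define the operators
$$
V_r=\Sigma_r+h_r,\qquad V_0=\Sigma_0+A-\tfrac12(|h|^2+\Sigma_rh_r).
$$
By Itô's formula, $X_t(F)=\rho_t(F(Y_t,\cdot))$ satisfies
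$$
dX_t(F)=X_t(V_0F)\,dt+X_t(V_rF)\circ dW^r_t. \tag{3}
$$

Take letters $e_0,\dots,e_m$. Give $e_0$ weight two and the others weight one. Let $\mathfrak n_j$ be the span of the Lie monomials of weight at most $j$, other than $e_0$ itself. Equip it with a Euclidean norm for which different weights are orthogonal.

Substituting $\varepsilon^2V_0$ for $e_0$ and $\varepsilon V_r$ for $e_r$ in a noncommutative polynomial $a$ gives an operator $V^\varepsilon_a$. Define $\Sigma^\varepsilon_a$ in the same way. For $\kappa\in\mathfrak n_j$,
$$
V^\varepsilon_\kappa=\Sigma^\varepsilon_\kappa+K^\varepsilon_\kappa(p),
$$
where $\Sigma^\varepsilon_\kappa$ is a vector field and $K^\varepsilon_\kappa(p)$ acts on the variable $s$ only. This follows by induction from
$$
[\Sigma+K,\Sigma'+K']=[\Sigma,\Sigma']+(\Sigma K'-\Sigma'K+[K,K']), \tag{4}
$$
in which $\Sigma K'$ is the derivative of $p\mapsto K'(p)$ along $\Sigma$.

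By (**H2**), the operators $K^\varepsilon_\kappa(p)$ and the identity span a finite dimensional space. Fix a Euclidean complement $\mathcal K_j$ of the multiples of the identity in this space, and write $\bar K$ for the component of $K$ in $\mathcal K_j$. Define
$$
\begin{aligned}
\mathfrak h_j(p,\varepsilon)&=\{\kappa\in\mathfrak n_j:\Sigma^\varepsilon_\kappa(p)=0\},\\
q_j(p,\varepsilon)&=\max\{|\bar K^\varepsilon_\kappa(p)|:\kappa\in\mathfrak h_j(p,\varepsilon),\ |\kappa|\le1\},\\
J_j(\delta)&=\delta^{-1}\int_{\mathcal M}q_j(p,\sqrt\delta)^2\,dp .
\end{aligned} \tag{5}
$$
Thus $q_j$ measures how far the filter can be moved by a perturbation of the noise which leaves the next sample unchanged. Other choices of norms change it by a bounded factor.

Call $R$ *spanning* if $\kappa\mapsto\Sigma^1_\kappa(p)$ maps $\mathfrak n_R$ onto $T_p\mathcal M$ for every $p$. Such an $R$ exists by (**H1**) and compactness. The model is *lossy* if $J_j(1)>0$ for some $j$, and $j_0$ then denotes the least such $j$. A point is *regular* if, for every $j$, the rank of $\kappa\mapsto\Sigma^1_\kappa(p)$ on $\mathfrak n_j$ is constant near it. Other points are *singular*. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

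LEMMA 1. *Let $R$ be spanning and $N\ge R$.*

(i) *For $\kappa\in\mathfrak n_N$, $\operatorname{dist}(\kappa,\mathfrak h_N(p,\varepsilon))\le C\varepsilon^{-R}|\Sigma^\varepsilon_\kappa(p)|$.*

(ii) *If the model is lossy and $R\ge j_0$, then $J_N\asymp J_R\ge c\,\delta^{j_0-1}$.*

(iii) *If the model is lossy, then $q_N\le C\varepsilon^{j_0}$ on each compact set of regular points.*

PROOF Any $v\in T_p\mathcal M$ is a combination of brackets of weight at most $R$, with coefficients $O(|v|)$. Hence $v=\Sigma^\varepsilon_\eta(p)$ for some $\eta\in\mathfrak n_R$ with $|\eta|\le C\varepsilon^{-R}|v|$ and $K^\varepsilon_\eta(p)=O(|v|)$. This proves (i).

Take a unit vector of $\mathfrak h_N$. Its part of weight greater than $R$ has image $v=O(\varepsilon^{R+1})$. Replacing that part by the corresponding $\eta$ gives $q_N\le C(q_R+\varepsilon^{R+1})$, and so $J_N\le C(J_R+\delta^R)$. Conversely, $q_{j_0}\le Cq_R\le C'q_N$. Rescaling the homogeneous components of $\kappa$ gives $q_{j_0}(p,\varepsilon)\ge\varepsilon^{j_0}q_{j_0}(p,1)$. These inequalities prove (ii).

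Near a regular point, choose monomials $\xi_1,\dots,\xi_d$ such that, for every $j$, those of weight at most $j$ give a basis of the image of $\mathfrak n_j$. For each monomial $\xi$, write $\Sigma^1_\xi=\sum c_i\Sigma^1_{\xi_i}$. The $c_i$ are smooth, and only weights not exceeding that of $\xi$ occur. Put $E_\xi=\bar K^1_\xi-\sum c_i\bar K^1_{\xi_i}$. If $\xi$ has weight less than $j_0$, then $E_\xi$ vanishes almost everywhere, hence throughout the neighbourhood. Finally, if $\kappa=\sum\kappa_\xi\xi$ belongs to $\mathfrak h_N(p,\varepsilon)$, then $\bar K^\varepsilon_\kappa(p)=\sum\kappa_\xi\varepsilon^{\operatorname{weight}(\xi)}E_\xi(p)$. This proves (iii). ∎

From now on, fix a spanning $R$, with $R\ge j_0$ if the model is lossy. Fix also $N\ge\max(2R+1,2n_0)$. The subscript $N$ is dropped, and
$$
\tilde q=q+\varepsilon^{R+1}.
$$

### 3.2. Connector maps

Work in the algebra of noncommutative polynomials in the letters, with words of weight greater than $N$ set to zero. Then $\mathfrak n$ is a nilpotent Lie algebra. Let $\Gamma=\exp(\mathfrak n)\exp(e_0)$, with its measure $d\gamma$ invariant under left multiplication by $\exp(\mathfrak n)$.

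Let $g\in\Gamma$ be the series of iterated Stratonovich integrals of the path $(t,\varepsilon^{-1}W_{\delta t})$, $0\le t\le1$. Its law does not depend on $\delta$ and has moments of all orders.

This law also has a smooth density $\varpi$. Indeed, if $g_t$ is the series up to time $t$, then $z_t=\exp(-te_0)g_t$ is a diffusion in $\exp(\mathfrak n)$ with drift $ze_0-e_0z$ and noise fields $ze_r$. Their brackets give all left invariant fields, so Hörmander's theorem [20] applies.

For a starting point $p$ and $\gamma\in\Gamma$, set
$$
P(\gamma)=(\Sigma^\varepsilon_\gamma\iota)(p)\in\mathbb R^D,\qquad Q(\gamma)\psi=(V^\varepsilon_\gamma\psi)(p,\cdot),
$$
where $\psi$ is a function on $S$. Both expressions are polynomial in $\gamma$.

All differential operators on $S$ which occur below lie in one finite dimensional space. Functions on $S$ are measured in a Hilbert Sobolev norm, of order so high that these operators map it boundedly into $C(S)$. Measures and distributions are measured in the dual norm. If $S$ is finite, Euclidean norms are used.

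For a random quantity, $O(a)$ means that each $L^c(\mathbb P_0)$ norm, $c<\infty$, is at most $C_c\,a$. The constants are uniform in $p$, in $\varepsilon$ and in the probability measure $\nu$ on $S$.

Start $Y$ from $p$ and write $U=U^p_{0,\delta}$. The stochastic Taylor formula [21] gives
$$
Y_\delta=P(g)+O(\varepsilon^{N+1}),\qquad \nu U=\nu Q(g)+O(\varepsilon^{N+1}). \tag{6}
$$
The second formula is obtained by iterating (3). Its remainder consists of iterated integrals of weight at least $N+1$, whose integrands have dual norm at most $C\nu U^p_{0,t}1$. The Burkholder inequality in Hilbert space bounds these integrals.

Define the *connector map* $I(p,p')\in\Gamma$ to be a Borel choice of a minimiser of
$$
\gamma\longmapsto|\gamma|+\varepsilon^{-N-1}|P(\gamma)-p'| . \tag{7}
$$
The connectors of [1] assign a tangent vector to two samples. This one assigns to them a whole series of iterated integrals.

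LEMMA 2. *For $\gamma,\gamma'\in\Gamma$, put $\kappa=\log(\gamma\gamma'^{-1})$, $v=\Sigma^\varepsilon_\kappa(p)$ and $K=K^\varepsilon_\kappa(p)$. There are a fixed polynomial $\Pi$ in $|\gamma|+|\gamma'|$ and a scalar $c=1+O(\varepsilon\Pi)$ such that*
$$
P(\gamma)-P(\gamma')=v+O\big(\Pi(\varepsilon|v|+\varepsilon^{N+1})\big), \tag{8}
$$
$$
Q(\gamma)=c\,Q(\gamma')+\bar K+O\big(\Pi(\varepsilon|\bar K|+|v|+\varepsilon^{N+1})\big). \tag{9}
$$

PROOF Since $\gamma=e^\kappa\gamma'$,
$$
V^\varepsilon_\gamma=\sum_{j\le N}\frac{(V^\varepsilon_\kappa)^j}{j!}\,V^\varepsilon_{\gamma'}
$$
up to words of weight greater than $N$, which contribute $O(\varepsilon^{N+1}\Pi)$. The same holds with $\Sigma$ in place of $V$.

Up to such an error, the left side of (8) is therefore $df_p(v)$, where $f=\sum_{1\le j\le N}(\Sigma^\varepsilon_\kappa)^{j-1}\Sigma^\varepsilon_{\gamma'}\iota/j!$. As $f=\iota+O(\varepsilon\Pi)$ in $C^1$, (8) follows.

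Next, $(V^\varepsilon_\kappa F)(p,\cdot)=KF(p,\cdot)+d_pF(v)$. Applying this repeatedly gives
$$
Q(\gamma)=\sum_{j\le N}\frac{K^j}{j!}\,Q(\gamma')+O\big(\Pi(|v|+\varepsilon^{N+1})\big).
$$
Write $K=k+\bar K$ with $k$ scalar, and take $c=\sum_{j\le N}k^j/j!$. Each of $k$, $\bar K$ and $Q(\gamma')-\mathrm{Id}$ is $O(\varepsilon\Pi)$. Expanding the powers gives (9). ∎

Now put
$$
\hat g=I(p,Y_\delta),\qquad\kappa=\log(g\hat g^{-1}),\qquad\Xi=\bar K^\varepsilon_\kappa(p).
$$
The exact update of a probability measure $\nu$ is $\nu'=\nu U/\nu U1$. Its connector update is $\hat\nu=\nu Q(\hat g)/\nu Q(\hat g)1$, with $\hat\nu=\nu$ if the denominator is less than $1/2$. Finally, let
$$
D_\nu(K)=\nu K-\nu(K1)\,\nu .
$$

PROPOSITION 1. *The following estimates hold:*
$$
|\hat g|+|\kappa|=O(1),\qquad\operatorname{dist}(\kappa,\mathfrak h(p,\varepsilon))=O(\varepsilon^{R+2}),\qquad\Xi=O(\tilde q),
$$
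$$
\nu'=\hat\nu+D_\nu(\Xi)+O(\varepsilon\tilde q). \tag{10}
$$

PROOF By (6), the value of (7) at $\gamma=g$, $p'=Y_\delta$ is $O(1)$. By minimality, $\hat g=O(1)$ and $P(g)-P(\hat g)=O(\varepsilon^{N+1})$.

Apply Lemma 2 to $g$ and $\hat g$, so that $\Pi=O(1)$. The event where $\varepsilon\Pi$ exceeds a small constant has probability smaller than every power of $\varepsilon$. All quantities concerned have bounded moments, so this event may be discarded. Then (8) gives $v=O(\varepsilon^{N+1})$. Lemma 1(i) gives the bound on the distance, and the definition of $q$ gives the bound on $\Xi$.

By (6) and (9), $\nu U=c\,\nu Q(\hat g)+\nu\Xi+O(\varepsilon\tilde q)$. The linear map $\lambda\mapsto\lambda-\lambda(1)\hat\nu$ annihilates $\nu Q(\hat g)$. Therefore
$$
(\nu U1)(\nu'-\hat\nu)=\nu\Xi-\nu(\Xi1)\hat\nu+O(\varepsilon\tilde q).
$$
Since $1/\nu U1=1+O(\varepsilon)$ and $\hat\nu=\nu+O(\varepsilon)$, (10) follows. ∎

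### 3.3. The covariance of the loss

The part of $\Xi$ which cannot be recovered from the sample, and its covariance, are
$$
\Xi^\circ=\Xi-\mathbb E_0[\Xi\mid Y_\delta],\qquad\mathcal C_\delta(p)=\mathbb E_0[\Xi^\circ\otimes\Xi^\circ].
$$
Near a singular point, this covariance depends on how $p$ approaches that point as $\delta\to0$. The following finite dimensional datum captures the dependence. When $q(p,\varepsilon)>0$, let
$$
\theta(p,\varepsilon)=(\mathfrak h,\chi),
$$
where $\mathfrak h=\mathfrak h(p,\varepsilon)$, and $\chi:\mathfrak n\to\mathcal K$ is orthogonal projection onto $\mathfrak h$ followed by $\eta\mapsto\bar K^\varepsilon_\eta(p)/q$. The subspace $\mathfrak h$ has codimension $d$, and $\chi$ has norm one and vanishes on $\mathfrak h^\perp$. Pairs with these properties form a compact set $\Theta$.

Call a sequence $(p_i,\varepsilon_i)$ *admissible* if $\varepsilon_i\to0$, $q(p_i,\varepsilon_i)\ge\varepsilon_i^{R+1}$, and $\theta(p_i,\varepsilon_i)$ converges. The limits form a compact subset $\Theta_0$ of $\Theta$.

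PROPOSITION 2. *There is a continuous map $\Phi$ from $\Theta_0$ to the nonzero positive semidefinite tensors in $\mathcal K\otimes\mathcal K$ such that $q^{-2}\mathcal C_\delta\to\Phi(\theta)$ along every admissible sequence with limit $\theta$.*

PROOF Write $(\mathfrak h_i,\chi_i)\to(\mathfrak h,\chi)$. Realise all the variables using one rescaled Brownian motion, so that $g$ does not depend on $i$. The index $i$ is omitted from $p$, $\varepsilon$ and $q$.

*Step 1: $\mathfrak h$ is a subalgebra, and $\chi$ vanishes on $[\mathfrak h,\mathfrak h]$.* Take unit vectors $\eta,\eta'\in\mathfrak h_i$. Their vector fields vanish at $p$. By (4), allowing for truncation,
$$
\Sigma^\varepsilon_{[\eta,\eta']}(p)=O(\varepsilon^{N+1}),\qquad
K^\varepsilon_{[\eta,\eta']}(p)=[\bar K^\varepsilon_\eta(p),\bar K^\varepsilon_{\eta'}(p)]+O(\varepsilon^{N+1}).
$$
By Lemma 1(i), $[\eta,\eta']$ is within $O(\varepsilon^{R+2})$ of $\mathfrak h_i$. Consequently $q\chi_i([\eta,\eta'])=O(q^2+\varepsilon^{R+2})=o(q)$. Both assertions follow in the limit.

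Let $[g]$ denote the orbit of $g$ under left multiplication by the closed subgroup $\exp(\mathfrak h)$.

*Step 2: for every $F\in L^2(\varpi\,d\gamma)$,*
$$
\mathbb E_0[F(g)\mid Y_\delta]\longrightarrow\mathbb E_0\big[F(g)\mid[g]\big]\quad\text{in }L^2. \tag{11}
$$
Conditional expectations are contractions, so it is enough to treat a family of functions with dense span.

First let $F$ be bounded, continuous and constant on orbits. By Proposition 1, $g=e^\kappa\hat g$, where $(\kappa,\hat g)$ is tight and $\operatorname{dist}(\kappa,\mathfrak h)\to0$ in probability. Thus $F(g)-F(\hat g)\to0$ in $L^2$. Since $\hat g$ is a function of $Y_\delta$, (11) holds.

Next, let $\mathcal O=\{\varpi>0\}$ and consider
$$
F(\gamma)=\frac{f(u\gamma)-f(\gamma)}{\varpi(\gamma)},\qquad u\in\exp(\mathfrak h),\quad f\in C_c^\infty(\mathcal O\cap u\mathcal O). \tag{12}
$$
A function $F'$ is orthogonal to all these if and only if, for each $u$, $F'(u^{-1}\gamma)=F'(\gamma)$ almost everywhere on $\mathcal O\cap u\mathcal O$. By Fubini's theorem, this means that $F'$ agrees almost everywhere on $\mathcal O$ with a function of the orbit. It therefore remains to show that $\mathbb E_0[F(g)\mid Y_\delta]\to0$ for the functions (12).

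Choose $u_i\in\exp(\mathfrak h_i)$ converging to $u$, and define $F_i$ by (12) with $u_i$ in place of $u$. For large $i$, these functions are supported in a fixed compact subset of $\mathcal O$, and they converge smoothly to $F$. Brownian rescaling preserves Malliavin-Sobolev norms, so those of $F_i(g)$ are bounded.

By (**F2**), the density $m_i$ of $\mathbb E_0[F_i(g);Y_\delta\in\cdot\,]$ has Lipschitz constant $O(\varepsilon^{-2n_0})$. Extend it to $\mathbb R^D$ with the same bound. By (6) and the invariance of $d\gamma$,
$$
\begin{aligned}
\int_{\mathcal M}m_i^2\,dp&=\mathbb E_0[F_i(g)m_i(Y_\delta)]\\
&=\int_\Gamma f(\gamma)\{m_i(P(u_i^{-1}\gamma))-m_i(P(\gamma))\}\,d\gamma+O(\varepsilon^{N+1-2n_0}).
\end{aligned}
$$
Formula (8), with $v=0$, shows that the last integral is also $O(\varepsilon^{N+1-2n_0})$. Hence
$$
\mathbb E_0\big|\mathbb E_0[F_i(g)\mid Y_\delta]\big|=\int|m_i|\,dp\longrightarrow0 .
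$$
The $F_i$ are uniformly bounded and converge uniformly to $F$. This proves (11).

*Step 3: identification of the limit.* Let $g'$ be a copy of $g$, conditionally independent of it given $Y_\delta$. Define $\kappa'$ and $\Xi'$ from $g'$ and the same $\hat g$. Then
$$
\mathcal C_\delta=\tfrac12\mathbb E_0[(\Xi-\Xi')^{\otimes2}].
$$
Applying (11) to each factor of a product $F(g)F'(g')$ shows that $(g,g')$ converges in law to a pair $(g,g^*)$ of copies which are conditionally independent given $[g]$.

By Proposition 1, $(\Xi-\Xi')/q=\chi(\kappa-\kappa')+o(1)$ in probability. By Step 1 and the Campbell-Hausdorff formula, $\chi(\eta-\eta')=\chi(\log(e^\eta e^{-\eta'}))$ on $\mathfrak h\times\mathfrak h$. The pair $(\kappa,\kappa')$ is tight and approaches this set, and $e^\kappa e^{-\kappa'}=gg'^{-1}$. Therefore
$$
(\Xi-\Xi')/q=\chi(\log(gg'^{-1}))+o(1)
$$
in probability. All moments of $\Xi/q$ are bounded, so
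$$
q^{-2}\mathcal C_\delta\longrightarrow\Phi(\mathfrak h,\chi):=\tfrac12\mathbb E\big[\chi(\log(g(g^*)^{-1}))^{\otimes2}\big]. \tag{13}
$$

Given $[g]$, the variables $g$ and $g^*$ are independent and have a density on the orbit. The map $\chi\circ\log$ is a nonzero homomorphism on $\exp(\mathfrak h)$, so its level sets are null. Thus $\Phi\neq0$.

Finally, let $\theta_k\to\theta$ in $\Theta_0$. From an admissible sequence for each $\theta_k$, choose a term with $\varepsilon<1/k$ whose datum and normalised covariance are within $1/k$ of $\theta_k$ and $\Phi(\theta_k)$. These terms form an admissible sequence for $\theta$. Hence $\Phi(\theta_k)\to\Phi(\theta)$. ∎

## 4. THE SAMPLING ERROR

In 4.1, the sampling error is expressed through $\mathcal C_\delta$. The main theorems are deduced in 4.2, and the algorithm is given in 4.3.

### 4.1. Summation of the losses

For a probability measure $\nu$ and smooth functions $a,b$ on $S$, with $b>0$, define a linear form on $\mathcal K$ by
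$$
\Lambda(\nu,a,b)(K)=\frac{\nu(Ka)\,\nu(b)-\nu(a)\,\nu(Kb)}{\nu(b)^2}.
$$
The form $\Lambda_t=\Lambda(\pi_t,U_{t,T}\varphi,U_{t,T}1)$ is the sensitivity of $\pi_T(\varphi)$ to a perturbation at time $t$. Define $G_t$ and $G$ by
$$
\mathbb E[f(Y_t)\,\Lambda_t^{\otimes2}]=\int_{\mathcal M}f\,G_t\,dp,\qquad G=\int_0^TG_t\,dt, \tag{14}
$$
for all continuous $f$. Let $z$ be the preimage of $p$ under the flow at time $t$, and $\mathcal J_t(p)$ the Jacobian of the inverse flow. A change of variables gives
$$
G_t(p)=\mathbb E_0\big[f_0(z)\,\mathcal J_t(p)\,(\rho_T(1)\Lambda_t^{\otimes2})|_{Y_0=z}\big].
$$
By (**F1**), $G_t(p)$ is continuous in $(t,p)$. The same formula without $\Lambda_t^{\otimes2}$ shows that the density of $Y_t$ under $\mathbb P$ is bounded, uniformly for $t\le T$.

The following qualitative lemma is proved in Appendix A.

LEMMA 3. *For smooth $\varphi$, the difference*
$$
U^p_{0,k\delta}\varphi-\mathbb E_0[U^p_{0,k\delta}\varphi\mid Y^p_\delta,\dots,Y^p_{k\delta}]
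$$
*tends to zero in every $L^c(\mathbb P_0)$, for the Sobolev norm on $S$, uniformly in $p$ and $k\le n$.*

PROPOSITION 3. *For every $T$, $\mu$ and smooth $\varphi$,*
$$
e_\delta(\mu,\varphi)=\delta^{-1}\int_{\mathcal M}\langle G,\mathcal C_\delta\rangle\,dp+o\big(J(\delta)+\delta^R\big). \tag{15}
$$

PROOF Let $\mathcal H_k=\mathcal W_{k\delta}\vee\mathcal G$ and $M_k=\mathbb E[\varphi(x_T)\mid\mathcal H_k]$. This martingale runs from $\mathbb E[\varphi(x_T)\mid\mathcal G]$ to $\pi_T(\varphi)$, so
$$
e_\delta=\sum_{k=1}^n\mathbb E(M_k-M_{k-1})^2 .
$$
Fix $k$ and condition on $\mathcal W_t$, where $t=(k-1)\delta$. Use the notation of Section 3 on the $k$th interval, with $p=Y_t$ and $\nu=\pi_t$. All estimates below are conditional, and uniform in $k$. Put
$$
a=\mathbb E_0[U_{k\delta,T}\varphi\mid\mathcal H_k],\qquad b=\mathbb E_0[U_{k\delta,T}1\mid\mathcal H_k].
$$
By the Markov property, these are functions of the samples. By (**F1**) and Jensen's inequality, $a$, $b$ and $1/\min b$ are $O(1)$. Bayes' formula gives $M_k=\nu'(a)/\nu'(b)$. The conditional density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal H_k$ is
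$$
\omega=\nu Ub=\nu(b)+O(\varepsilon),\qquad 1/\omega=O(1).
$$

Let $\bar\nu$ be the conditional mean of $\nu'$ given $Y_{k\delta}$, under $\mathbb P_0$. By (10),
$$
\nu'-\bar\nu=D_\nu(\Xi^\circ)+O(\varepsilon\tilde q).
$$
Both $\nu'$ and $\bar\nu$ are probability measures equal to $\nu+O(\varepsilon)$. The variable $X=\bar\nu(a)/\bar\nu(b)$ is $\mathcal H_{k-1}$-measurable, and
$$
M_k-X=\frac{(\nu'-\bar\nu)(a-Xb)}{\nu'(b)}=\Lambda(\nu,a,b)(\Xi^\circ)+O(\varepsilon\tilde q).
$$
Later samples depend on the $k$th interval only through $Y_{k\delta}$ under $\mathbb P_0$. Hence $\mathbb E_0[\Xi^\circ\mid\mathcal H_{k-1}]=0$, and
$$
M_{k-1}-X=\frac{\mathbb E_0[\omega(M_k-X)\mid\mathcal H_{k-1}]}{\mathbb E_0[\omega\mid\mathcal H_{k-1}]}=O(\varepsilon\tilde q).
$$
It follows that
$$
\mathbb E[(M_k-M_{k-1})^2\mid\mathcal W_t]=\mathbb E_0[\nu(b)\,\Lambda(\nu,a,b)(\Xi^\circ)^2\mid\mathcal W_t]+O(\varepsilon\tilde q^2).
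$$

Replace $a,b$ by $U^p_{k\delta,T}\varphi$ and $U^p_{k\delta,T}1$, which start at time $k\delta$ from the earlier point $p$. By Lemma 3, (**F1**) and Hölder's inequality, this changes the expectation by $o(1)\tilde q^2$. The new functions are independent of $\Xi^\circ$, so $\Xi^\circ\otimes\Xi^\circ$ can be replaced by its mean $\mathcal C_\delta(p)$.

Then change their starting time from $k\delta$ to $t$, at a further cost $o(1)\tilde q^2$. The factor $\nu(U_{t,T}1)$ converts the conditional expectation under $\mathbb P_0$ into one under $\mathbb P$. Taking expectations gives
$$
\mathbb E(M_k-M_{k-1})^2=\int\langle G_t,\mathcal C_\delta\rangle\,dp+o(1)\,\mathbb E[\tilde q(Y_t,\varepsilon)^2].
$$
The density of $Y_t$ is bounded, $\mathcal C_\delta=O(\tilde q^2)$, and $\delta\sum_kG_{(k-1)\delta}\to G$ uniformly. Summation over $k$ gives (15). ∎

### 4.2. Main theorems

THEOREM 1. *Assume* (**H1-H4**). *If the model is not lossy, then $e_\delta(\mu,\varphi)=O(\delta^c)$ for every $c$, $T$, $\mu$ and smooth $\varphi$. If it is lossy, let $R\ge j_0$ be spanning. Then:*

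(i) *For every $T$, $\mu$ and smooth $\varphi$, $e_\delta(\mu,\varphi)=O(J_R(\delta))$.*

(ii) *There is $T_0>0$, with $T_0=\infty$ if $S$ is finite, such that for each $T<T_0$ there are finitely many pairs $(\mu_i,\varphi_i)$ satisfying*
$$
\max_ie_\delta(\mu_i,\varphi_i)\asymp J_R(\delta)\qquad(\delta\to0).
$$

(iii) *If every point is regular, then $J_R(\delta)\asymp\delta^{j_0-1}$.*

PROOF Propositions 1 and 3 give $e_\delta=O(J+\delta^R)$. If the model is not lossy, then $q=0$ almost everywhere for every $\varepsilon$, and $R$ may be arbitrarily large. If it is lossy, Lemma 1 gives $J\asymp J_R$ and $\delta^R=o(J)$. This proves (i), and the same lemma proves (iii).

For (ii), Proposition 2 and compactness give $\operatorname{tr}\mathcal C_\delta\ge cq^2$ wherever $q\ge\varepsilon^{R+1}$, for small $\varepsilon$. The remaining points contribute $O(\delta^R)$ to $J$. By (15), it is therefore enough to find finitely many pairs whose tensors $G$ have a positive definite sum at every point.

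By continuity and compactness of $\mathcal M$ and of the unit sphere of $\mathcal K$, this reduces to the following claim. For each $p$ and each nonzero $K\in\mathcal K$, some pair $(\mu,\varphi)$ satisfies
$$
\langle G_0(p),K\otimes K\rangle=f_0(p)\,\mathbb E_0\big[\mu(U1)\,\Lambda(\mu,U\varphi,U1)(K)^2\big]>0,
$$
where now $U=U^p_{0,T}$.

If $S$ is finite, $U$ solves a linear matrix equation and is invertible. Suppose the claim fails. Use a countable dense set of pairs and fix one realisation of $U$ for which all the integrands vanish. Since $U\varphi$ is arbitrary, $\mu K$ is proportional to $\mu$ for every $\mu$. Taking point masses and their averages shows that $K$ is a multiple of the identity, a contradiction.

For general $S$, the same argument with $U=\mathrm{Id}$ gives finitely many pairs for which $\sum_i\Lambda(\mu_i,\varphi_i,1)^{\otimes2}$ is positive definite. By (**F1**), $G_0(p)\to f_0(p)\Lambda(\mu,\varphi,1)^{\otimes2}$ uniformly as $T\to0$. This proves the claim for small $T$. ∎

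THEOREM 2. *Assume* (**H1-H4**), *and let the model be analytic and lossy. There are a rational number $\alpha>0$, an integer $\beta\ge0$, and a nonzero finite measure $\mathfrak m$ on $\mathcal M$, with positive semidefinite values in $\mathcal K\otimes\mathcal K$, such that*
$$
\lim_{\delta\to0}\frac{e_\delta(\mu,\varphi)}{\delta^\alpha|\log\delta|^\beta}=\int_{\mathcal M}\langle G,d\mathfrak m\rangle \tag{16}
$$
*for every $T$, $\mu$ and smooth $\varphi$, with $G$ given by* (14). *The objects $\alpha,\beta,\mathfrak m$ do not depend on $T,\mu,\varphi$ or $f_0$. Moreover:*

(i) *$J_R(\delta)\asymp\delta^\alpha|\log\delta|^\beta$ as $\delta\to0$, for every spanning $R\ge j_0$.*

(ii) *For each $T<T_0$, the limit is positive for some pair $(\mu,\varphi)$.*

(iii) *Unless $(\alpha,\beta)=(j_0-1,0)$, the measure $\mathfrak m$ is carried by the singular points.*

PROOF Extend $\Phi$ continuously from $\Theta_0$ to $\Theta$. Proposition 2 and compactness show that $q^{-2}\mathcal C_\delta-\Phi(\theta)\to0$ uniformly on the set where $q\ge\varepsilon^{R+1}$. Thus, for every continuous tensor field $G$,
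$$
\delta^{-1}\int\langle G,\mathcal C_\delta\rangle\,dp=\delta^{-1}\int_{\{q>0\}}q^2\,\langle G(p),\Phi(\theta(p,\varepsilon))\rangle\,dp+o(J). \tag{17}
$$

The coordinates of $\Sigma^\varepsilon_\kappa(p)$ and $K^\varepsilon_\kappa(p)$ are analytic in $p$ and polynomial in $\varepsilon$. The maps $q$ and $\theta$ are obtained from them by semialgebraic operations, with a subspace represented by its orthogonal projection. They are therefore bounded and globally subanalytic. For a continuous function $f$ on $\mathcal M\times\Theta$, put
$$
I_f(\delta)=\delta^{-1}\int_{\{q>0\}}q^2f(p,\theta(p,\varepsilon))\,dp .
$$
By (**F3**), $J=I_1$ is equivalent to $c\,\delta^\alpha|\log\delta|^\beta$ with $c>0$. Together with Lemma 1, this gives (i).

If $f$ is a polynomial, (**F3**) applies to $I_f$ as well. Since $|I_f|\le\|f\|_\infty I_1$, the ratio $I_f/I_1$ has a finite limit. The same inequality and the Stone-Weierstrass theorem extend this conclusion to all continuous $f$. In particular, it holds for $f=\langle G,\Phi\rangle$, although no subanalyticity is known for $G$ or $\Phi$.

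By (17), the measures $\delta^{-1-\alpha}|\log\delta|^{-\beta}\mathcal C_\delta(p)\,dp$ therefore converge weakly. Call their limit $\mathfrak m$. Proposition 3 gives (16). Theorem 1(ii) gives (ii), and hence $\mathfrak m\ne0$. Lemma 3 and (2) imply that $e_\delta\to0$, so $\alpha>0$.

Finally, $J\ge c\,\delta^{j_0-1}$. Unless $(\alpha,\beta)=(j_0-1,0)$, it follows that $\delta^{j_0-1}=o(J)$. Lemma 1(iii) then shows that $\mathfrak m$ vanishes on the open set of regular points. ∎

### 4.3. An algorithm of optimal order

Let $S$ be finite, so that $Q(\gamma)$ is a matrix. The matrix $\Xi_*(p)=\mathbb E_0\Xi$ depends only on the model, $p$ and $\delta$, and can be prepared before any data arrive. Start from $\hat\pi_0=\mu$. When $Y_{k\delta}$ becomes available, put $p=Y_{(k-1)\delta}$ and $\nu=\hat\pi_{k-1}$, and proceed as follows.

1. Compute the connector $\hat g=I(p,Y_{k\delta})$.
2. Form the connector update $\hat\nu$ of 3.2.
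3. Let $\hat\pi_k$ be the Euclidean projection of $\hat\nu+D_\nu(\Xi_*(p))$ onto the simplex.

PROPOSITION 4. *Assume* (**H1-H4**), *with $S$ finite and the model lossy. For every $T$ and $\mu$,*
$$
\max_{k\le n}\mathbb E|\hat\pi_k-\pi_{k\delta}|^2\le CJ_R(\delta).
$$

PROOF Condition on $\mathcal W_{(k-1)\delta}$ and put $z=\pi_{(k-1)\delta}-\nu$. Before projection, the new error is $z+u+v$, where
$$
u=\pi_{k\delta}-\nu'-z,\qquad v=\nu'-\hat\nu-D_\nu(\Xi_*(p)).
$$
On the simplex, the derivative of $\lambda\mapsto\lambda U/\lambda U1$ is the identity when $U=\mathrm{Id}$. Expand this derivative in $U-\mathrm{Id}$, which is $O(\varepsilon)$ and has mean $O(\delta)$. This gives $u=O(\varepsilon|z|)$ and $|\mathbb E_0u|\le C\delta|z|$. By (10), $v=O(\tilde q)$ and $|\mathbb E_0v|\le C\varepsilon\tilde q$.

The conditional density of $\mathbb P$ on this interval is $1+O(\varepsilon)$, so all four bounds hold under $\mathbb P$. Projection does not increase the error. Its conditional mean square is therefore at most
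$$
(1+C\delta)|z|^2+C\varepsilon\tilde q|z|+C\tilde q^2\le(1+C'\delta)|z|^2+C'\tilde q^2 .
$$
Take expectations, use the bound on the density of $Y_t$, and apply the discrete Gronwall inequality. ∎

## 5. EXAMPLES: OBSERVATIONS IN $SO(3)$, $S^2$ AND TORI

By Theorems 1 and 2, finding the order of the error requires only linear algebra and the integral (5). In 5.1 and 5.2, the signal is any of those allowed in Section 2, and $\Sigma_0=0$. The angular velocity $h=h(s)$ is a smooth nonconstant function of the signal alone.

### 5.1. Observations in $SO(3)$

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be left invariant fields with $[\Sigma_1,\Sigma_2]=\Sigma_3$ and its cyclic permutations. Every point is regular. By (4), $K$ vanishes on all brackets of length at least two in the letters $e_r$, $r\ge1$.

Suppose first that all three fields drive (1), as in [1]. There is no relation of weight one. The element $e_3-[e_1,e_2]$ has zero vector field and operator $h_3$. Its cyclic permutations give $h_1$ and $h_2$. Thus $j_0=2$ and $(\alpha,\beta)=(1,0)$. For these signals, the order $O(\delta)$ of [1, Lemma 1] cannot be improved by any algorithm.

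Suppose now that only $\Sigma_1$ and $\Sigma_2$ drive (1). There is no relation of weight at most two. The elements
$$
e_2+[e_1,[e_1,e_2]],\qquad e_1-[e_2,[e_1,e_2]]
$$
have zero vector fields and operators $h_2$ and $h_1$. Thus $j_0=3$ and $(\alpha,\beta)=(2,0)$. The rotation about the third axis records, to leading order, the Lévy area which the samples would otherwise miss.

### 5.2. Observations in $S^2$

Keep two axes, but observe only one direction attached to the body. The fields are $\Sigma_r(p)=a_r\times p$ for $r=1,2$, where $a_1,a_2,a_3$ is the canonical basis of $\mathbb R^3$. They are independent away from the equator $\{p_3=0\}$, so (**H3**) holds. Their bracket is $-a_3\times p$, so $R=2$ is spanning.

The space $\mathfrak h_2(p,\varepsilon)$ is the line through
$$
\varepsilon^{-1}(p_1e_1+p_2e_2)-\varepsilon^{-2}p_3[e_1,e_2].
$$
Consequently
$$
J_2(\delta)\asymp\delta\int_{S^2}\frac{|p_1\bar h_1+p_2\bar h_2|^2}{\delta(p_1^2+p_2^2)+p_3^2}\,dp\asymp\delta^{1/2}.
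$$
Here $(\alpha,\beta)=(1/2,0)$, while $j_0=2$. By Theorem 2, $\mathfrak m$ is carried by the equator. The optimal root mean square error has order $\delta^{1/4}$, although the observation equation is linear in $Y$.

### 5.3. Observations in a torus

The last example is a family of models which realises all the exponents $\alpha$ allowed by Theorem 2.

THEOREM 3. *The following occur among models satisfying* (**H1-H4**), *with $\mathcal M$ a torus and a constant signal in $\{-1,1\}$.*

(i) *For every rational $\alpha>0$, an analytic model with exponents $(\alpha,0)$. If $\alpha\ge1$, its noise fields can be taken everywhere independent.*

(ii) *An analytic model with exponents $(1,1)$.*

(iii) *For any positive function $\eta(\delta)\to0$, a lossy $C^\infty$ model with $J_R(\delta)\ge c\,\eta(\delta)$ for small $\delta$.*

*On the other hand, $J_R(\delta)=O(\delta)$ for every model satisfying* (**H1-H4**) *in which $\Sigma(p)$ has constant rank.*

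PROOF Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and take coordinates $(u,\lambda)\in\mathbb T\times\mathbb T^2$. Let $\mathcal E$ be a finite dimensional space of analytic maps $\mathbb T^3\to\mathbb R^2$, with basis $f^1,\dots,f^l$. On $\mathcal M=\mathbb T^3\times\mathbb T^l$, use as noise fields the three coordinate fields of $\mathbb T^3$, together with
$$
\Sigma_r=\sum_if^i_r(u,\lambda)\,\partial_{z_i},\qquad r=1,2.
$$
A field which vanishes identically is omitted. Put $\Sigma_0=0$ and $h_1=s\psi(u)$, where $\psi$ is analytic, and let the other $h_r$ vanish.

Condition (**H1**) holds, because a nonzero element of $\mathcal E$ cannot vanish to infinite order. Since $s^2=1$, the operator $V_0$ and its brackets contribute nothing to $\Sigma$ or $\bar K$. The remaining nonzero brackets are derivatives of $V_1,V_2$ in $(u,\lambda)$. Euclidean duality in (5) therefore gives, for large $R$,
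$$
q_R^2\asymp\varepsilon^2\min_{f\in\mathcal E}\|(\psi,0)-f\|_\varepsilon^2,\qquad
\|f\|^2_\varepsilon=\sum_{|\gamma|<R}\varepsilon^{2|\gamma|}|\partial^\gamma f(u,\lambda)|^2 . \tag{18}
$$

Let $E_j$ be spanned by $\cos iu$ and $\sin iu$ for $1\le i\le j/2$, together with $1$ if $j$ is odd. It is the solution space of a constant coefficient differential operator $P_j$ of order $j$. Take $k>j\ge0$ and $\psi=\cos ku$, so that $P_j\psi$ and $P_k\psi$ are not identically zero. For an integer $b$ with $k-j<2b$, put $\omega=(2-\cos\lambda_1-\cos\lambda_2)^b$. Then $\omega\asymp|\lambda|^{2b}$. Choose
$$
\mathcal E=\mathbb R(\omega\psi,\psi)+(E_j+\omega E_j)\times E_k .
$$
The noise fields are independent almost everywhere, and everywhere if $j\ge1$. Hence (**H3**) holds.

For the upper bound, fix $(u_0,\lambda_0)$. Subtract an element of $E_j$ from $\psi$ to obtain a function $\psi_j$ vanishing to order $j$ at $u_0$. Then $\|\psi_j\|_\varepsilon\le C\varepsilon^j$ at this point. Define $\psi_k$ likewise. For every real $t$,
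$$
(\psi,0)\equiv\big((1-t\omega)\psi_j,\,-t\psi_k\big)\pmod{\mathcal E}.
$$
Take $t=0$, or $t=1/\omega(\lambda_0)$ when $|\lambda_0|\ge\varepsilon$. This bounds the minimum in (18) by
$$
C\varepsilon^{2j}\min\big(1,\ \varepsilon^2|\lambda|^{-2}+\varepsilon^{2(k-j)}\omega^{-2}\big).
$$

For the lower bound, restrict $u$ to a closed arc where $P_j\psi$ and $P_k\psi$ do not vanish. Apply $P_j$ and $P_k$ to the two components of $(\psi,0)-f$. For $R>k$, the minimum in (18) is at least
$$
c\min_t\{(1-t\omega)^2\varepsilon^{2j}+t^2\varepsilon^{2k}\}\asymp\varepsilon^{2j}\min\big(1,\varepsilon^{2(k-j)}\omega^{-2}\big). \tag{19}
$$
The last minimum has integral of order $\varepsilon^{(k-j)/b}$ over $\mathbb T^2$. The integral of $\min(1,\varepsilon^2|\lambda|^{-2})$ is $O(\varepsilon^2|\log\varepsilon|)$, which is smaller. Hence
$$
J_R(\delta)\asymp\delta^{\,j+(k-j)/(2b)} .
$$
This gives every positive rational which is not an integer. For an integer $j\ge1$, the space $\mathcal E=E_j\times\{0\}$ gives $J_R\asymp\delta^j$ by the same two bounds. This proves (i).

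For (ii), take $\psi=1$, $b=1$ and $\mathcal E=\mathbb R(\omega,0)$. The minimum in (18) is $1-\omega^2/\|\omega\|_\varepsilon^2$. It has order $\varepsilon^2/(|\lambda|^2+\varepsilon^2)$ near $\lambda=0$, and is $O(\varepsilon^2)$ elsewhere. Thus $J_R\asymp\delta|\log\delta|$.

For (iii), return to the first family with $j=0$ and $k=1$. Let $\omega$ be any smooth function which is positive away from $0$. The field $\Sigma_2$ and its derivatives in $u$ already ensure (**H1**), and (18) and (19) remain valid. Thus $J_R\ge c\cdot\operatorname{area}\{\omega\le\sqrt\delta\}$. This area exceeds $\eta(\delta)$ for small $\delta$ if $\omega$ decreases sufficiently fast at $0$.

Finally, suppose $\Sigma(p)$ has constant rank, so that its pseudoinverse is bounded. Let $c\in\mathbb R^m$ be the part of weight one of a unit vector of $\mathfrak h_R(p,\varepsilon)$. Then $\varepsilon\Sigma(p)c=O(\varepsilon^2)$, and (**H3**) gives $\varepsilon c_rh_r=O(\varepsilon^2)$. Hence $q_R=O(\varepsilon^2)$ almost everywhere, and $J_R=O(\delta)$. ∎

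## 6. CONCLUSION

Under conditions (**H1-H4**), the accuracy lost by sampling is governed by those relations between brackets of the observation fields which fail for the filtering operators. If all points are regular, these relations give an integer order. Singular points can dominate the error, even when the observation spends zero time at them. For lossy analytic models, the outcome is always a law of the form (16), and every positive rational exponent occurs.

Several questions remain open. The results do not cover noncompact state spaces, such as those of the Gaussian signals in [1], nor signals acting transversally to the noise. For diffusion signals, sharpness is proved only over short horizons, and no algorithm of optimal order is given. The cost of computing the connector (7) has not been studied. Since the loss may concentrate near singular points, it is also natural to ask how much is gained by sampling faster there.

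## APPENDIX A

This appendix proves Lemma 3. Regard $\Sigma(p)$ as a $D\times m$ matrix. For $\tau>0$, put
$$
k^\tau=(\Sigma\Sigma^*+\tau)^{-1}\Sigma h,\qquad h^\tau=\Sigma^*k^\tau .
$$
These functions are smooth and $|h^\tau|\le|h|$. By (**H3**), $h^\tau\to h$ as $\tau\to0$, uniformly in $s$, for almost every $p$. For each $t_0>0$, (**F2**) and the Markov property bound the density of $Y^p_t$, uniformly in $p$ and $t\in[t_0,T]$. Consequently
$$
\sup_p\mathbb E_0\int_0^T\sup_s|h-h^\tau|^2(s,Y^p_t)\,dt\longrightarrow0 .
$$
With $b=(\Sigma_0+\frac12\Sigma_r\Sigma_r)\iota$, Itô's formula in $\mathbb R^D$ gives
$$
h^\tau_r\,dW^r=\langle k^\tau(x_t,Y_t),\,dY_t-b(Y_t)dt\rangle .
$$
For fixed $\tau$, the left Riemann sums of this integral, and those of $\int|h|^2dt$, converge in $L^2$. The convergence is uniform in the starting points and in the terminal grid time, because the integrands are uniformly continuous in mean square.

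Let $\delta\to0$ and then $\tau\to0$. This approximates $\log L_{0,k\delta}$ uniformly in $L^2$ by functions of the signal path and the samples. Since $L$ has bounded moments, truncated exponentials of these functions approximate $L_{0,k\delta}$ in the same sense. Integrating out the independent signal approximates $U^p_{0,k\delta}\varphi(s)$ by functions of the samples, uniformly in $p,k,s$.

Conditional expectation is the best such approximation. The difference in Lemma 3 therefore tends to zero in $L^2(\mathbb P_0;L^2(S))$. By (**F1**), it is bounded in every $L^c(\mathbb P_0)$ for every Sobolev norm on $S$. Interpolation completes the proof. ∎
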